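# Learning Mealy Machines with Timers with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many membership and equivalence queries are needed to learn a Mealy machine with timers (MMT). For machines with $n$ states, $k\ge 2$ inputs and at most $r<n$ simultaneously active timers, the answer is
$$\Theta\big(n(k+r)(\log n+r\log r)\big).$$
The bound of Jonsson and Vaandrager is doubly exponential in $r$, and the later bound of Bruyère et al. is factorial in the number of timers. Our bound does not depend on the timer values, the outputs, or the length of counterexamples. Moreover, $n$ may be the size of any MMT equivalent to the target, however large its canonical form. The upper bound rests on an MMT that takes a weighted vote among partially specified machines. The matching lower bound also holds for randomized learners. Our hypotheses can have doubly exponential size, and we prove that no learner with polynomially many queries avoids this.

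## 1 Introduction

In active automata learning, a learner reconstructs a state machine by questioning a teacher. Angluin's *minimally adequate teacher (MAT)* [1] reports the results of experiments (membership queries) and refutes incorrect models by counterexamples (equivalence queries). The basic measure of cost is the number of queries.

The behavior of many protocols depends on timeouts. To learn such systems, Jonsson and Vaandrager [13] introduced Mealy machines with timers, together with a timed MAT framework. Their main result [13, Theorem 7.2] concerns an MMT whose canonical form has $n$ states, each with at most $r$ active timers. It bounds the number of queries by a function that is polynomial in $n$ and doubly exponential in $r$. Bruyère, Garhewal, Pérez, Staquet and Vaandrager [7, Theorem 1] obtained, for a closely related model, a bound that is factorial in the number of timers. Their bound is polynomial in the numbers of states and inputs and in the length of counterexamples.

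Both algorithms compare states under the possible matchings of their timers, and there can be $r!$ matchings. Both also count the states of a normal form that records which timeouts are feasible. This form can be arbitrarily large, even for a machine with four states and two timers.

In this paper, we remove both costs. Our learner keeps a pool of candidate machines and submits their majority vote. Two obstacles have to be overcome. First, the vote must itself be an MMT. It may start only one timer per transition, and all its timeouts are visible, so it cannot simply run the timers of all candidates side by side. Second, outputs and timer values are unbounded, so there are infinitely many machines of each size. We leave these entries blank until they are observed, and halve the weight of a candidate for each blank that is filled.

Our contributions are as follows, where $k$ is the number of inputs.

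- We give a deterministic learner that uses $O(n(k+r)(\log n+r\log r))$ queries, without knowing $n$ or $r$. If the target does not rename timers, $O(n(k+r)\log n)$ queries suffice (Theorem 4.2).
- We prove that both bounds are optimal, also when $n$ is the size of the canonical form (Theorem 5.3).
- We prove that a learner with polynomially many queries needs, in the worst case, hypotheses of size doubly exponential in $r^{1/3}$ (Theorem 6.2).

The improvement concerns queries, not running time: the deterministic learner takes doubly exponential time. With an NP oracle and a succinct notation for hypotheses, a randomized variant runs in expected polynomial time (Theorem 4.3).

Section 2 recalls MMTs and the timed MAT framework. Section 3 constructs the vote, and Section 4 presents the learning algorithm. Sections 5 and 6 contain the lower bounds, and Section 7 lists open questions.

**Related Work** Efficient learners are known for machines with one timer [19] and with local timers [14]. Waga [20] learns deterministic timed automata with a query bound that is doubly exponential in the number of clocks. The model of [7] differs from that of [13], which we use, in that it allows zero delays, has no renaming, and is learned by symbolic queries. The blocks and perturbations of Section 2 come from [13], and were studied further in [8].

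Learning by majority vote goes back to Barzdin and Freivald [5], Littlestone [15] and Angluin [2]; see [16] for weighted votes. The sampling technique of Section 4.2 is due to Bshouty et al. [9]. Chase and Freitag [10] and Zhou [21] bound the number of queries for other automata without bounding computation. Lemma 5.2 is a variant of the arguments of Maass and Turán [17] and Auer and Long [4]. For $r=0$, our bound has the order of the VC-dimension of finite automata [12]. Section 6 combines the adversary method of [3, 11] with the familiar idea of fingerprinting by polynomials.

## 2 Mealy machines with timers

### 2.1 Definition and timed semantics

We recall the model of [13], including the restrictions imposed there on updates. We use absolute times instead of delays. Logarithms are binary, and $0\log 0=0$.

**Definition 2.1.** An *MMT* consists of

- finite nonempty sets $I$ of inputs and $O$ of outputs,
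- a finite set $Q$ of states, with an initial state $q_0$,
- a finite set $\mathcal X(q)$ of *active timers* for each $q\in Q$, where $\mathcal X(q_0)=\emptyset$,
- exactly one transition $q\xrightarrow{i/o/\rho}q'$ for each $q\in Q$ and each $i\in I\cup\{to[x]\mid x\in\mathcal X(q)\}$.

Here $o\in O$, and the *update* $\rho:\mathcal X(q')\to\mathcal X(q)\cup\mathbb N^{>0}$ is injective. It takes at most one value in $\mathbb N^{>0}$, and does not take the value $x$ if $i=to[x]$.

If $\rho(x)$ is a number, the transition *starts* $x$ with that value. If $\rho(x)$ is a timer, that timer is *renamed* to $x$. Timers outside the range of $\rho$ are *stopped*. An MMT is *without renaming* if always $\rho(x)\in\{x\}\cup\mathbb N^{>0}$. An *$(n,r)$-MMT* has at most $n$ states, each with at most $r$ active timers. We write $k=|I|$.

A *path* is a sequence of consecutive transitions from $q_0$, called its *steps*. Each step adds at most one timer, so after deleting unreachable states we may assume $r<n$. Along a path we follow each timer through its renamings. A timer is *running at step $j$* if it is active in the source state of that step. If step $j$ is the timeout of the timer started at step $l$, then $l$ is the *cause* of $j$. A path is determined by its inputs and the causes of its timeouts.

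A *timed run* is a path together with times $0<t_1<\dots<t_m$ for its steps, subject to the following condition. Whenever a timer started at step $l$ with value $c$ is running at step $j$,
$$t_j\le t_l+c,\qquad\text{with equality if $l$ is the cause of $j$.}\tag{1}$$
We call $t_l+c$ the *deadline* of the timer. The *timed word* of the run is the sequence of events $(t_j,i_j,o_j)$, with each $to[x]$ replaced by the symbol $to$. Two MMTs are *timed equivalent* if they have the same timed words.

An *experiment* is a finite sequence of inputs with increasing positive times, followed by an end time. An *outcome* is a maximal timed word of the machine that has exactly these timed inputs and no event after the end time. An experiment or timed word is *transparent* if the times of its inputs have distinct fractional parts.

Each step causes at most one timeout. Causes therefore partition the steps of a run into chains, called *blocks*, each of which begins with an input. Times within a block differ by integers.

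**Lemma 2.2.** *Let $\mathcal M$ be an MMT.*

*(a) In a timed run with a transparent timed word, the cause of a timeout is the last earlier step whose time has the same fractional part.*

*(b) A transparent experiment has exactly one outcome. Let $w$ be a timed word of $\mathcal M$ that ends by the end time and contains exactly those inputs of the experiment that are due by its last event. Then $w$ is a prefix of the outcome.*

*Proof.* Distinct blocks have distinct fractional parts, which gives (a).

For (b), suppose a run has followed the experiment so far. The active timers were started by the last steps of distinct blocks. Their deadlines thus differ from each other and from the times of the remaining inputs. They also lie strictly after the last step. This is clear for a timer started by that step, and for the other timers equality in (1) is excluded by transparency. By (1), the next step must be the earliest of the deadlines and remaining inputs, and this step is possible. Steps of one block are at least one time unit apart, so only finitely many steps occur by the end time. □

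By (a), a transparent timed word determines its causes, and hence its path. In particular, an MMT cannot have two transparent timed words that differ only in their outputs.

### 2.2 The timed MAT framework

The teacher knows an MMT $\mathcal M$, the *target*. The learner knows only $I$. As in [13, Section 2.2], there are two kinds of queries.

- A *membership query* is an experiment. The teacher returns an outcome, or reports that none exists.
- An *equivalence query* is an MMT $\mathcal H$, the *hypothesis*. The teacher answers *yes* if $\mathcal H$ is timed equivalent to $\mathcal M$. Otherwise she returns a *counterexample*, which is a transparent timed word of $\mathcal M$ but not of $\mathcal H$.

Learning ends with the answer *yes*. The existence of counterexamples is stated in [13] for *timer live* machines, in which every active timer can still expire. We need it without that assumption.

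**Lemma 2.3.** *If every transparent timed word of $\mathcal M$ is a timed word of $\mathcal H$, then $\mathcal M$ and $\mathcal H$ are timed equivalent.*

*Proof.* Let $w$ be a transparent timed word of $\mathcal H$. Form a transparent experiment from the inputs of $w$ and one further input after the end of $w$. Its outcome $w'$ on $\mathcal M$ is a timed word of $\mathcal H$. By Lemma 2.2(b), applied to $\mathcal H$, the word $w$ is a prefix of $w'$. So the two machines have the same transparent timed words. By symmetry, it remains to show that an arbitrary timed word $w$ of $\mathcal M$ is a timed word of $\mathcal H$.

Fix a timed run for $w$. For a block $B$, let $e(B)$ be the deadline of the timer started by its last step, or $\infty$ if there is none. Choose distinct positive numbers $\delta_B$ such that $e(B)<e(B')$ implies $\delta_B>\delta_{B'}$. Postpone all steps of each block $B$ by $\eta\delta_B$, where $\eta>0$ is small.

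This preserves all strict inequalities and the equalities required by (1). Consider an instance $t_j=t_l+c$ of (1) in which $l$ is not the cause of $j$. The timer cannot expire later, so $l$ is the last step of its block $B$, and $e(B)=t_j$. The block $B'$ of $j$ has $e(B')>t_j$. Hence $B$ is postponed more than $B'$, and the inequality is preserved.

For all small $\eta>0$ we thus obtain a timed run of $\mathcal M$. Its timed word $w_\eta$ is transparent, because the $\delta_B$ are distinct. So $w_\eta$ is a timed word of $\mathcal H$. All these words have the same inputs and causes, and hence the same path in $\mathcal H$. Condition (1) for this path is preserved in the limit $\eta\to0$. Therefore $w$ is a timed word of $\mathcal H$. □

## 3 Voting with timers

### 3.1 Candidates

**Definition 3.1.** A *candidate* is defined like an MMT, except that the output of a transition, and the value with which it starts a timer, may be *blank*. A *skeleton* is a candidate in which all these entries are blank. A *completion* of a candidate is an MMT obtained by filling all its blanks. The *weight* of a candidate with $b$ blanks is $2^b$.

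Let $w=(t_1,i_1,o_1)\cdots(t_m,i_m,o_m)$ be a transparent timed word of some MMT. A candidate $C$ has at most one path with the inputs and causes of $w$, which we call its *path for $w$*. On this path, $w$ *prescribes* the output $o_j$ at step $j$. Whenever $l$ is the cause of $j$, it also prescribes the value $t_j-t_l$ at step $l$. We say that $C$ *explains* $w$ if

1. $C$ has a path for $w$,
2. every prescribed entry is filled in as prescribed, and
3. $t_j\le t_l+c$ whenever a timer started at step $l$ with a non-blank value $c$ is running at step $j$.

Suppose $C$ has a path for $w$. Fill each blank for which $w$ prescribes something, using the first prescription if there are several. If the result explains $w$, we call it $C[w]$. In all other cases, $C[w]$ is undefined.

**Lemma 3.2.** *(a) If $C$ explains $w$, then $C[w]=C$. Otherwise, $C[w]$ is undefined or has at most half the weight of $C$.*

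*(b) If $w$ is a timed word of a completion $\mathcal N$ of $C$, then $C[w]$ is defined and has $\mathcal N$ as a completion.*

*Proof.* A candidate that explains $w$ has no prescribed blanks. If $C[w]$ explains $w$ and $C$ does not, then a blank has been filled. This gives (a). For (b), the run of $\mathcal N$ supplies the path for $w$. All prescriptions agree with $\mathcal N$, and condition 3 follows from (1). □

### 3.2 The vote of a committee

A *committee* is a nonempty list $C_1,\dots,C_K$ of candidates, each with a positive voting weight. A set of indices is *heavy* if it carries more than half of the total voting weight. Any two heavy sets intersect.

We construct an MMT, the *vote*, that keeps a timer running for as long as a heavy set of members does so. Its states are pairs $(\vec q,Z)$. Each component $q_a$ of $\vec q$ is a state of $C_a$ or the symbol $\bot$. A *joint timer* is a partial function with a heavy domain that maps each index $a$ in its domain to an active timer of $q_a$. We view it as a set of pairs $(a,x)$. The set $Z$ consists of pairwise disjoint joint timers, and these are the active timers of $(\vec q,Z)$. Initially all members are in their initial states and $Z=\emptyset$.

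The transition from $(\vec q,Z)$ on $i$ is defined by four rules.

- **Members.** If $i\in I$, each member with $q_a\ne\bot$ takes its $i$-transition. If $i=to[z]$, each $a\in\mathrm{dom}(z)$ takes its $to[z(a)]$-transition. All other members move to $\bot$. Let $\rho_a$ be the update of member $a$, taken to be empty if $a$ moves to $\bot$.
- **Old timers.** For $y\in Z$, let $y'=\{(a,x)\mid (a,\rho_a(x))\in y\}$. If $y'$ has a heavy domain, $y$ is renamed to $y'$. Otherwise $y$ is stopped.
- **New timer.** If $z_c=\{(a,x)\mid\rho_a(x)=c\}$ has a heavy domain for some $c\in\mathbb N^{>0}$, then $z_c$ is started with value $c$.
- **Output.** If a heavy set of members produces the same non-blank output, this is the output. Otherwise the output is a fixed default symbol.

**Lemma 3.3.** *The vote is an MMT. If the members have at most $r$ active timers in each state, then the vote has at most $2r$.*

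*Proof.* There are finitely many states. The sets $y'$ and $z_c$ are partial functions because each $\rho_a$ is injective. They are pairwise disjoint because each $\rho_a$ is a function and the elements of $Z$ are disjoint. Those that are retained are nonempty, hence distinct. So the update is a well-defined injective function.

If $i=to[z]$, then $z'$ is empty, so $z$ is stopped. Since heavy sets intersect and each member starts at most one timer, at most one $z_c$ is started.

Finally, each index lies in the domains of at most $r$ elements of $Z$. Each domain carries more than half of the weight, so $|Z|\le2r$. □

**Lemma 3.4.** *If a heavy set $E$ of members explains $w$, then $w$ is a timed word of the vote.*

*Proof.* We construct a timed run of the vote on the first $j$ events of $w$, by induction on $j$. We maintain three invariants, which are trivial for $j=0$.

- (I1) Each $a\in E$ has taken the first $j$ steps of its path for $w$.
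- (I2) Let $z$ be an active joint timer that was started at step $l$ with value $c$. For each $a\in E\cap\mathrm{dom}(z)$, the timer $z(a)$ was started by $C_a$ at step $l$ with the non-blank value $c$.
- (I3) If $l\le j$ is the cause in $w$ of a timeout after step $j$, then a joint timer started at step $l$ is active, and its domain contains $E$.

Consider event $j+1$. Let $z$ be any active joint timer, started at step $l$ with value $c$. Its domain is heavy and thus contains some $a\in E$. By (I2) and condition 3 for $C_a$, we have $t_{j+1}\le t_l+c$. So no deadline of the vote is missed.

If the event is an input, the vote takes the transition for that input. If it is a timeout with cause $l$, the vote takes $to[z]$, where $z$ is given by (I3). By (I2) and condition 2, $z$ was started with value $t_{j+1}-t_l$, so (1) holds with equality. In both cases every member of $E$ takes the next step of its path, which gives (I1). All these members output $o_{j+1}$, and so does the vote.

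The rules for old and new timers preserve (I2). For (I3), let $l$ cause a timeout after step $j+1$. If $l\le j$, the timer started at step $l$ survives step $j+1$ in every member of $E$. The joint timer therefore survives, with $E$ in its domain. If $l=j+1$, all members of $E$ start a timer with the same prescribed value. The vote then starts a joint timer with $E$ in its domain. □

## 4 An algorithm for learning MMTs

### 4.1 The deterministic learner

The procedure $\mathsf{Learn}(\mathcal S)$ takes a finite set $\mathcal S$ of skeletons as its initial *pool* of candidates. While the pool is nonempty, it repeats the following steps.

1. Submit the vote of the pool, using the weights of Definition 3.1.
2. If the answer is *yes*, stop.
3. If the answer is a counterexample $w$, replace each candidate $C$ by $C[w]$, dropping it if $C[w]$ is undefined.

**Lemma 4.1.** *Let $\mathcal S$ have total weight $W\ge1$. Then $\mathsf{Learn}(\mathcal S)$ poses at most $1+\log_{4/3}W$ queries. If some skeleton in $\mathcal S$ has a completion that is timed equivalent to the target, the last answer is yes.*

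*Proof.* A counterexample is not a timed word of the vote. By Lemma 3.4, the candidates that explain it carry a fraction $\alpha\le\frac12$ of the weight. By Lemma 3.2(a), the total weight is multiplied by at most $\alpha+\frac12(1-\alpha)\le\frac34$. A nonempty pool has weight at least 1, which gives the bound. Under the final hypothesis, Lemma 3.2(b) shows that the pool never becomes empty. □

We can now prove the main result.

**Theorem 4.2.** *There is a deterministic learner, given only $I$, with the following property. If the target is timed equivalent to an $(n,r)$-MMT, where $n\ge2$, then the learner finishes after*
$$O\big(n(k+r)(\log n+r\log r)\big)$$
*equivalence queries and no membership queries. If that MMT is without renaming, it finishes after $O(n(k+r)\log n)$ queries.*

*Proof.* An $(n,r)$-MMT has at most $T=n(k+r)$ transitions, so its skeleton has at most $2T$ blanks.

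Let $\mathcal S(n,r)$ consist of the skeletons with states $1,\dots,n$ and initial state 1, in which each set of active timers has the form $\{x_1,\dots,x_s\}$ with $s\le r$. After changing names and adding unreachable states, every $(n,r)$-MMT is a completion of such a skeleton. There are at most $(r+1)^n\le2^T$ choices of timer sets. Each transition has at most $n$ possible targets and $(r+1)^r$ possible updates. So $\mathcal S(n,r)$ has weight at most $2^{D(n,r)}$, where
$$D(n,r)=T\big(\log n+r\log(r+1)+3\big).$$

Let $\mathcal S'(n,r)$ consist of the skeletons without renaming on the same states, with at most $r$ active timers per state, all taken from $\{x_1,\dots,x_{nr}\}$. These cover the $(n,r)$-MMTs without renaming. There are at most $(nr+1)^{nr}\le(n(r+1))^T$ choices of timer sets. A transition is determined by its target and the timer it starts, if any, which leaves at most $n(r+1)$ choices. So $\mathcal S'(n,r)$ has weight at most $2^{D'(n,r)}$, where
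$$D'(n,r)=2T\big(\log n+\log(r+1)+1\big).$$

The learner works in stages $L=2,4,8,\dots$. In stage $L$ it runs $\mathsf{Learn}$ on the union of all sets $\mathcal S(n',r')$ with $D(n',r')\le L$ and all sets $\mathcal S'(n',r')$ with $D'(n',r')\le L$. There are at most $2L^2$ such sets, so their total weight is at most $2L^22^L$. By Lemma 4.1, the stage uses $O(L)$ queries. It succeeds if $L\ge D(n,r)$, and in the case without renaming also if $L\ge D'(n,r)$. Summing over the stages gives $O(D(n,r))$ and $O(D'(n,r))$ queries, respectively. Since we may assume $r<n$, these are the stated bounds. □

The canonical form of [13] depends only on the timed words of the target, so no further queries are needed to obtain it. Its size plays no role in the bound.

*Example.* Let the first input start $x$ with value $c$, and let the second start $y$ with value 1. Each timeout of $y$ restarts $y$ with value 1. The timeout of $x$ leads to a sink without timers, and further inputs have no effect. This is a $(4,2)$-MMT. After $j<c$ timeouts of $y$, the largest feasible number of further timeouts of $y$ is $c-1-j$. Hence the canonical form has at least $c$ states. Theorem 4.2 gives $O(k)$ queries for every $c$.

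*Remark.* The queries counted in [13, Theorem 7.2] are untimed, and an adapter translates them into timed ones. We have counted timed queries directly, but the argument also applies to untimed counterexamples. Such a counterexample gives inputs, causes and outputs. It also lists some timers, including all that expire, with their values and with steps at which they are active. Say that a candidate explains it if it has a path showing these data, with none of them blank. The proof of Lemma 3.4 applies, with (I3) extended to all listed timers and without the check of (1). Blanks are filled and counted as before.

### 4.2 Sampling the committee

The full pool is exponentially large, and its vote can be doubly exponential. Following [9], we can replace the pool by a small sample. We use the uniform generation theorem of Bellare, Goldreich and Petrank [6]: for every NP relation, a uniformly random witness of a given positive instance can be generated in expected polynomial time with an NP oracle.

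**Theorem 4.3.** *Suppose that $r<n$ are known, that counterexamples have rational times and are written with at most $\ell$ bits, and that a vote may be submitted by listing its committee. Then a randomized learner with an NP oracle learns every $(n,r)$-MMT with an expected number of $O(D(n,r)+\log\ell)$ equivalence queries, in expected time polynomial in $n$, $k$ and $\ell$.*

*Proof.* The learner stores the counterexamples instead of the pool. From these it can compute in polynomial time what has become of a given skeleton $S\in\mathcal S(n,r)$. Consider the pairs $(S,u)$ such that $S$ has not been dropped and $u$ is a bit string with one bit per remaining blank. They are the witnesses of an NP relation. A uniformly random pair yields a candidate with probability proportional to its weight.

Let $m$ be the least power of two that bounds the number of events in each counterexample so far, and let $e$ be their total number of events. The pool mentions at most $e$ outputs and $e$ timer values. Let $w$ have at most $m$ events. The set of candidates that explain $w$ is determined by

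- the length, inputs and causes of $w$,
- which known output, if any, each event carries, and
- how each difference $t_j-t_l$ compares with the known values.

The number of such sets is therefore at most
$$F=(m+1)\big((k+m)(e+1)\big)^m(2e+1)^{m^2}.$$

The learner draws $K=\lceil8\ln(2F)\rceil$ independent candidates and submits them with equal voting weights. By Hoeffding's inequality, a set with at least $\frac34$ of the pool's weight receives at most half of the draws with probability at most $\exp(-K/8)\le1/(2F)$. Call the round *good* if this happens for none of the above sets. Whatever happened earlier, a round is good with probability at least $\frac12$.

By Lemma 3.4, a counterexample with at most $m$ events in a good round is explained by less than $\frac34$ of the weight. It thus multiplies the weight by at most $\frac78$. A longer counterexample at least doubles $m$. The weight never increases and stays at least 1, so there are $O(D(n,r)+\log\ell)$ good rounds.

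The total number of rounds is dominated by the number of fair coin tosses needed to see that many heads. This gives the query bound. The expected time of a round is polynomial in $n$, $k$, $\ell$ and the number of earlier rounds, which gives the time bound. □

## 5 A matching lower bound

### 5.1 Loaded machines

A membership query can reveal many outputs and timeouts at once. We construct machines for which it reveals at most one bit.

A *loaded machine with $s$ timers* has states $q_0,\dots,q_s$, a sink, and possibly further states. For $1\le j\le s$, each input in $q_{j-1}$ leads to $q_j$, keeps the active timers, and starts a new timer $x_j$ with value $s+1-j$. Timeouts in $q_0,\dots,q_{s-1}$ lead to the sink, which has no timers. No other transition starts a timer. In our constructions, unspecified input transitions are self-loops that keep all timers, and unspecified outputs are 0.

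**Lemma 5.1.** *Every path of a loaded machine is the path of a timed run with a transparent timed word.*

*Proof.* Let the path begin with $s'\le s$ inputs that start timers. Choose distinct $\varepsilon_1,\dots,\varepsilon_{s'}\in(0,\frac14)$, ordered as the corresponding timers expire on the path, with the timers that do not expire last. Place the $j$-th input at time $j+\varepsilon_j$. Its timer has deadline $s+1+\varepsilon_j$. Place each timeout at its deadline. The remaining inputs fit into the open intervals between these events, or immediately after the last one, and can be given new fractional parts. □

Consequently, loaded machines are timer live. Two paths that end in the same state have the same feasible continuations, up to the names of timers. So the canonical form, which identifies paths with the same continuations, has no more states and no more timers per state than the machine itself.

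The *schedule* of a timed run consists of its times, inputs and causes. In the families of loaded machines below, all members have the same schedules. For each experiment, the teacher fixes a longest schedule that has the given timed inputs and respects the end time, if one exists. She uses it whichever member is the target. Her answers to one experiment then differ only in their outputs.

### 5.2 Counting queries

**Lemma 5.2.** *Let $\mathcal F$ be a family of MMTs. For $1\le j\le d$, let $w_j^0$ and $w_j^1$ be distinct transparent timed words that differ only in their outputs. Suppose that*

*(a) each $\mathcal M\in\mathcal F$ has one of these two words, say $w_j^{\mathcal M[j]}$, and the bits $\mathcal M[1],\dots,\mathcal M[d]$ determine $\mathcal M$;*

*(b) $|\mathcal F|\ge2^{d/2}$;*

*(c) membership queries can be answered so that each experiment has at most two different answers over $\mathcal F$.*

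*Then there is a teacher against whom, for a uniformly random target in $\mathcal F$, every learner finishes within $\nu$ queries with probability at most $2^{2\nu-d/6}$.*

*Proof.* For a hypothesis $\mathcal H$, let $\mathcal H[j]=1$ if $w_j^1$ is a timed word of $\mathcal H$, and $\mathcal H[j]=0$ otherwise. The teacher returns $w_j^{\mathcal M[j]}$ for the least $j$ with $\mathcal H[j]\ne\mathcal M[j]$. This is a counterexample, because $\mathcal H$ cannot have both $w_j^0$ and $w_j^1$. If there is no such $j$, we say that $\mathcal H$ *hits* $\mathcal M$. Finishing requires a hit.

Fix the learner's random choices. We claim that, in a subfamily whose members agree on their first $d-e$ bits, at most $4^\nu(5/4)^e$ targets are hit within $\nu$ queries. This is clear for $\nu=0$, and we use induction on $\nu$.

If the first query is a membership query, it splits the subfamily into at most two parts, and the claim follows. If it is a hypothesis that differs from one of the common bits, all targets give the same answer, and the claim follows again. Any other hypothesis hits at most one target. It splits the rest according to the first position $j>d-e$ of disagreement, and the targets in that part agree on their first $j$ bits. The number of targets hit is then at most
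$$1+4^{\nu-1}\sum_{i=0}^{e-1}(5/4)^i=1+4^\nu\big((5/4)^e-1\big)\le4^\nu(5/4)^e .$$

Now take $e=d$, divide by $|\mathcal F|$, and use $5/4<2^{1/3}$. □

**Theorem 5.3.** *Let $k\ge2$, $n\ge8$ and $0\le r<n$. Suppose that a possibly randomized learner finishes within $\nu$ queries with probability at least $\frac12$, for every $(n,r)$-MMT and every teacher. Then*
$$\nu=\Omega\big(n(k+r)(\log n+r\log r)\big).$$
*For targets without renaming, $\nu=\Omega(n(k+r)\log n)$. Both bounds hold even if the learner knows $n$ and $r$, and the targets are loaded machines with outputs 0 and 1.*

*Proof.* Put $N=\lfloor n/4\rfloor$ and $s=\min(r,N)$, so that $N\ge n/8$ and $s\ge r/8$. Fix two inputs $\mathsf a$ and $\mathsf b$.

We use loaded machines with $s$ timers in which $q_s$ lies on an $\mathsf a$-cycle of $N$ states. The transitions of the cycle keep all timers. We call the other transitions out of these states *secret*. Their number is
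$$T'=N(k-1+s)=\Omega(n(k+r)).$$

The machines also contain a *reader* of some depth $h$. Its states are the bit strings of length at most $h$, and they have no timers. The empty string is the sink. In a nonempty string, $\mathsf a$ deletes the first bit, whereas $\mathsf b$ outputs the first bit and leads to the sink. Thus $\mathsf a^{j-1}\mathsf b$ reads bit $j$.

*First family.* Let $h=\lfloor\log N\rfloor\ge1$. Each secret transition stops all timers and leads to an arbitrary string of length $h$. No timer is renamed. For each secret transition and each $j\le h$, fix a test path that takes this transition and reads bit $j$. There are $d=T'h$ tests and $2^d$ machines.

*Second family.* Suppose $s\ge3$, and let $h=\lfloor\log(s-1)\rfloor$. Add one state with timers $y_v$, for $v\in\{0,1\}^h$. There, $to[y_v]$ stops all timers and leads to the string $v$.

For each secret transition, fix $2^h$ of the $s$ timers, avoiding the one that expires, if any. The transition leads to the new state. It renames the fixed timers to the $y_v$ by an arbitrary bijection, and stops the others. A test takes a secret transition, lets one of its fixed timers expire, and reads one bit. There are $d=T'2^hh$ tests. Since $m!\ge m^{m/2}$ for all $m\ge1$, the number of machines is
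$$\big((2^h)!\big)^{T'}\ge2^{d/2}.$$

In both families the number of states is at most $s+N+2^{h+1}\le4N\le n$. Within a family, the inputs and causes determine which timers are running at each step, independently of the member. So all members have the same schedules. By Lemma 5.1, each test gives a pair $w_j^0,w_j^1$, and the results of all tests determine the member. On a given schedule, all outputs are 0 except possibly at the single step where $\mathsf b$ leaves a nonempty string. The position of this step depends only on the schedule. Hence Lemma 5.2 applies, and $\nu\ge\max(1,d/12-1/2)=\Omega(d)$.

The first family gives $\nu=\Omega(n(k+r)\log n)$. The second gives $\nu=\Omega(n(k+r)\,r\log r)$. If $s<3$, then $r<24$ and the first family suffices. □

Theorem 4.2 spends all its queries on equivalence queries. Even unlimited membership queries would save at most a factor $O(\log n+r\log r)$ of these.

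**Proposition 5.4.** *Let $k\ge2$, $n\ge8$ and $1\le r<n$. Every deterministic learner for $(n,r)$-MMTs needs $\Omega(n(k+r))$ equivalence queries in the worst case, regardless of the number of membership queries.*

*Proof.* The teacher begins with the above machine without the reader, with all secret transitions leading to the sink. She adds a state with one timer, whose timeout leads to the sink. She answers membership queries according to her current machine.

On receiving a hypothesis $\mathcal H$, she redirects one previously unchanged secret transition to the new state. It starts the timer with a value that exceeds all values in $\mathcal H$ and the end times of all earlier experiments. Her earlier answers remain valid. She returns a transparent timed word that takes this transition and then lets the timer expire. By Lemma 2.2(a), this is not a timed word of $\mathcal H$. She can do this $T'$ times. □

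## 6 Few queries require large hypotheses

Define the *size* of an MMT as $\sum_{q\in Q}(1+|\mathcal X(q)|)$. The votes used in Theorem 4.2 have size at most $2^{2^{O(D(n,r))}}$. We now show that a double exponential is unavoidable. The idea is to let the names of the timers hold the values of a polynomial at secret points.

Let $p$ be an odd prime, $d=(p-1)/2$ and $r=p^3$. For $\sigma\in\mathbb F_p^{2d}$, define permutations of $\mathbb F_p^2$ by
$$g_0^\sigma(y,z)=(y,\,z+y^d),\qquad g_i^\sigma(y,z)=(y+\sigma_i,\,z)\quad(1\le i\le2d).$$
For a word $v$ over $\{0,\dots,2d\}$, let $\Phi_v(\sigma)$ be the permutation obtained by applying the $g_i^\sigma$ in the order given by $v$. We regard $\Phi_v$ as a function of $\sigma$.

**Lemma 6.1.** *(a) If $\Phi_v$ is not constant, it takes each value on at most half of $\mathbb F_p^{2d}$.*

*(b) There are at least $p^{2^d}$ distinct functions $\Phi_v$.*

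*Proof.* (a) Fix $(y,z)$. The first coordinate of $\Phi_v(\sigma)(y,z)$ is affine in $\sigma$. The second is $z$ plus a sum of $d$-th powers of affine functions. If $\Phi_v$ is not constant, then for some $(y,z)$ one coordinate is a nonconstant polynomial of degree at most $d$. By the Schwartz–Zippel lemma [18], a nonzero polynomial of degree at most $d$ over $\mathbb F_p$ vanishes on at most a fraction $d/p$ of all points. So this coordinate takes each value on at most a fraction $d/p<\frac12$.

(b) Let $f$ be a linear form in $\sigma$. Some word adds $f(\sigma)$ to $y$, applies $g_0^\sigma$, and subtracts $f(\sigma)$ again. It maps $(0,z)$ to $(0,z+f(\sigma)^d)$. By concatenation, for every $P$ in the span of the powers $f^d$ there is a word $v$ with $\Phi_v(\sigma)(0,0)=(0,P(\sigma))$. We have
$$d!\,\sigma_1\cdots\sigma_d=\sum_{J\subseteq\{1,\dots,d\}}(-1)^{d-|J|}\Big(\sum_{j\in J}\sigma_j\Big)^d ,$$
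and $d!\ne0$ in $\mathbb F_p$. By symmetry, the span contains all $\binom{2d}{d}\ge2^d$ multilinear monomials of degree $d$. These are linearly independent as functions. □

For each tuple $(\sigma^1,\dots,\sigma^p)$ of points of $\mathbb F_p^{2d}$, we define a loaded machine with $r$ timers and inputs $\mathsf a,\mathsf b$. Identify the names $x_1,\dots,x_r$ with the triples in $\{1,\dots,p\}\times\mathbb F_p^2$.

The state $q_r$ is state number 0 of an $\mathsf a$-cycle with states numbered $0,\dots,2d$, whose transitions keep all timers. In state number $i$, the input $\mathsf b$ returns to state number 0 and renames each timer $(j,y,z)$ to $(j,g_i^{\sigma^j}(y,z))$. So a word $v$ can be entered by writing $\mathsf a^i\mathsf b$ for each letter $i$.

A timeout on the cycle leads into a *lock*. This timeout and all later ones keep the remaining timers and rename them, in order, to $x_1,x_2,\dots$. A state of the lock records how many timers remain, and whether every timeout so far was $to[x_1]$. The last timeout leads to the sink, with output 1 if all $r$ timeouts were $to[x_1]$.

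The machine has $r+p+2(r-1)+1\le4r$ states. Let $\mathcal G_p$ be the family of these machines. All its members have the same schedules.

**Theorem 6.2.** *Let the target be a uniformly random member of $\mathcal G_p$, and let $S=2^{2^d/r}$. There is a teacher against whom every learner has probability at most $\nu2^{-p}$ of finishing within $\nu$ queries while using only hypotheses of size at most $S$.*

*Hence, for these values of $r$, learning $(4r,r)$-MMTs with two inputs and two outputs requires $2^{\Omega(r^{1/3})}$ queries or a hypothesis of size $2^{2^{\Omega(r^{1/3})}}$.*

*Proof.* We show that every experiment, and every hypothesis of size at most $S$, has a *standard answer*. By this we mean an answer other than *yes* that is valid for all but a fraction at most $2^{-p}$ of $\mathcal G_p$.

*Experiments.* Consider the schedule that the teacher has fixed. All outputs are 0, except possibly at the $r$-th timeout. If that timeout occurs, let $v$ be the word entered before the first timeout. The output is 1 exactly if the timers expire in the order of the names they had after $v$. That is, the accumulated renaming must equal one particular permutation, which the schedule determines.

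If this permutation does not preserve the first components of the triples, no member outputs 1. Otherwise the condition has the form
$$\Phi_v(\sigma^j)=\pi_j\qquad(1\le j\le p)$$
for fixed permutations $\pi_j$. If $\Phi_v$ is constant, all members give the same answer. If not, the condition holds with probability at most $2^{-p}$, by Lemma 6.1(a) and the independence of the $\sigma^j$.

*Hypotheses.* Put $\varepsilon_j=j/(5r)$. For words $v,u$ and a bit $\beta$, let $w(v,u,\beta)$ be the transparent timed word with

- the input $\mathsf a$ at the times $j+\varepsilon_j$, for $1\le j\le r$,
- the inputs for $v$, evenly spaced in the open interval $(r+\frac12,r+\frac34)$,
- the inputs for $u$, evenly spaced in the open interval $(r+\frac34,r+1)$,
- timeouts at the times $r+1+\varepsilon_j$, for $1\le j\le r$.

Its last output is $\beta$, and its other outputs are 0. A member of $\mathcal G_p$ has the word $w(v,u,1)$ if $\Phi_{vu}(\sigma^j)$ is the identity for all $j$. Otherwise it has $w(v,u,0)$.

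By Lemma 6.1(b), there is a set $V$ of $p^{2^d}$ words with distinct functions $\Phi_v$. For $v\in V$, let $\bar v$ be the reverse of $v$ with each letter repeated $p-1$ times. Then $\Phi_{v\bar v}$ is constantly the identity.

Let $\mathcal H$ have size at most $S$. If some $w(v,\bar v,1)$ with $v\in V$ is not a timed word of $\mathcal H$, it is a counterexample for every member, and we are done. Otherwise, consider the run of $\mathcal H$ on $w(v,\bar v,1)$ at time $r+\frac34$. Record its state and, for each of the first $r$ steps, the current name of the timer started at that step, if one is still active. The number of possible records is at most
$$\sum_q(1+|\mathcal X(q)|)^r\le S^r=2^{2^d}<|V|.$$
So two distinct words $v,v'\in V$ have the same record.

Follow the run for $v'$ until time $r+\frac34$, and continue with the transitions and times of the run for $v$. The two runs share their first $r$ steps. The timers from those steps therefore have the same deadlines in both runs, and they have the same names at the splice. Every other timer is started after time $r+\frac12$. Its deadline is thus later than $r+\frac32$, which is after the last event. So the spliced path satisfies (1), and $w(v',\bar v,1)$ is a timed word of $\mathcal H$.

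It follows that $w(v',\bar v,0)$ is not a timed word of $\mathcal H$. Since $\Phi_{v'}\ne\Phi_v$, the function $\Phi_{v'\bar v}$ is either nonconstant or a constant other than the identity. By Lemma 6.1(a), $w(v',\bar v,0)$ is a standard answer.

*The probability bound.* The teacher gives the standard answer whenever it is valid. Fix the learner's random choices, and feed it standard answers until it has posed $\nu$ queries or submits a hypothesis larger than $S$. All but a fraction at most $\nu2^{-p}$ of the targets produce exactly this dialogue, which contains no *yes*. □

The counterexamples in this proof can be exponentially long, so there is no conflict with Theorem 4.3.

## 7 Conclusions and Future Work

We have shown that learning MMTs in the timed MAT framework takes $\Theta(n(k+r)(\log n+r\log r))$ queries, and $\Theta(n(k+r)\log n)$ queries for machines without renaming. The number of queries is thus polynomial in the number of timers, and it is unaffected by the timer values and by the size of the canonical form. In the worst case, any learner with polynomially many queries pays for this with doubly exponential hypotheses.

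Several questions remain open. We do not know whether the exponent $1/3$ in Theorem 6.2 can be increased. Its proof uses renaming, and so leaves open how small the hypotheses can be for machines without renaming. It would also be useful to treat transitions that start several timers, for which a transparent timed word no longer determines the causes of its timeouts. Finally, Theorem 4.3 suggests an implementation based on SAT solvers, whose practical value remains to be tested.
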